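\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{\|#1\|_{\star}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf The Complexity of Exact Error Analysis for Decentralized Temporal Difference Learning with Independent Markov Trajectories}
\author{Claude}
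\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact analysis of decentralized temporal difference (TD) learning when each of $M$ agents samples its own Markov trajectory. The associated Markov jump linear system has exponentially many modes, and we determine how much of this blow-up can be avoided. For learning rate $\alpha$ and mixing time $\tau$, we derive an exact error formula that only tracks correlations with the states of $O(\alpha\tau)$ agents at a time. It leads to randomized algorithms that evaluate the mean-squared error and test stability with a margin in time $n^{O(\min\{M,1+\alpha\tau\})}$ on every network, where $n$ is the problem size. For every fixed $\alpha$, this exponent is optimal for the stability test up to a logarithmic factor, under the randomized Exponential Time Hypothesis. Without a margin, deciding stability is PSPACE-complete, and evaluating the error exactly is \#P-hard even for two states and one feature. We also show that independent trajectories can destabilize a network that is stable with a shared trajectory.
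\end{abstract}

\section{INTRODUCTION}

Policy evaluation is a basic step in reinforcement learning, and temporal difference (TD) learning with linear function approximation is the standard model-free method for it \cite{sutton,tvr}. Most finite-time results for this method are upper bounds \cite{bhandari,srikant}. Hu and Syed \cite{husyed} observed that TD learning is a Markov jump linear system (MJLS) \cite{costa}, so that its mean-squared error can be computed exactly.

In decentralized TD learning, several agents combine local updates with averaging over a network. For agents that observe one shared trajectory, upper bounds appear in \cite{doan,sun}. Guo and Hu \cite{guohu} obtained exact error formulas and a necessary and sufficient stability test, both of polynomial size. They left open how to interpret these formulas at large learning rates.

The statistical benefit of collaboration arises when the agents collect \emph{independent} trajectories \cite{khodadadian}. For this setting the literature offers upper bounds at small learning rates \cite{wai,zeng,khodadadian}. For example, \cite{zeng} requires the product of the learning rate $\alpha$ and the mixing time $\tau$ to be small relative to the spectral gap divided by the number $M$ of agents. The method of \cite{guohu} still applies, but an environment with state space $\cS$ now produces $|\cS|^{2M}$ modes. The same obstacle arises in networks with independent Markovian links, where the exponentially large test has been replaced by sufficient conditions \cite{ogura}. Clustering methods for mode reduction \cite{du} start from an explicit list of the modes.

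This paper determines when exact analysis scales to independent trajectories.
\begin{itemize}
\item The error obeys an exact recursion of reduced dimension with exponentially decaying memory (Theorem~\ref{thm:formula}). The error curve can then be evaluated, and stability tested with a margin, in time $n^{O(\min\{M,1+\alpha\tau\})}$, where $n$ is the problem size (Theorem~\ref{thm:alg}). This is polynomial whenever $\alpha\tau$ is bounded, whatever the spectral gap.
\item For every fixed $\alpha$, this exponent is optimal up to a logarithmic factor under a standard complexity hypothesis (Theorem~\ref{thm:eth}).
\item The margin and the error tolerance cannot be removed. Deciding stability is PSPACE-complete (Theorem~\ref{thm:pspace}), and evaluating the error exactly is \#P-hard (Theorem~\ref{thm:sharp}).
\end{itemize}
All the lower bounds hold for ordinary on-policy TD(0) with identical agents, bounded features and symmetric weights.

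Several of our tools come from other areas. The reduced formula combines the Hoeffding decomposition \cite{hoeffding} with the Nakajima--Zwanzig projection identity \cite{zwanzig}. Recovering a memory kernel from short simulations is the transfer tensor idea of \cite{cerrillo}, and the damping of high-order terms by local noise is also exploited in \cite{aharonov}. Hardness results are known for joint spectral radii, Lyapunov exponents and matrix polytopes \cite{blondel,gurvits}. The link between exponentially small spectral margins and PSPACE appears in \cite{fefferman}. We are not aware of earlier complexity bounds of this kind for TD learning.

\section{PRELIMINARIES}

\subsection{Notation}
Unless stated otherwise, $\norm{\cdot}$ is the Euclidean or spectral norm. We write $\sigma(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product, and $\diag(A_m)$ for the block diagonal matrix with blocks $A_1,\ldots,A_M$. For a matrix-valued function $f$, set $\norm{f}_\infty=\max_s\norm{f(s)}$.

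\subsection{Decentralized TD(0) with independent trajectories}
A fixed policy induces a transition matrix $P$ on a finite set $\cS$. Agent $m$ observes a trajectory $\{s_m^k\}$ of this chain. The trajectories are independent given the initial joint state $s^0\in\cS^M$, whose law we can sample. Let $\phi:\cS\to\R^p$ be the feature map, $\gamma\in[0,1)$ the discount factor, and $R_m$ the reward of agent $m$. Put $z_m^k=(s_m^k,s_m^{k+1})$ and
\begin{align*}
A(s,s')&=\phi(s)(\gamma\phi(s')-\phi(s))^\tp,\\
b_m(s,s')&=R_m(s,s')\phi(s).
\end{align*}
With learning rate $\alpha\in(0,1]$ and deterministic initial weights, the algorithm is
\begin{equation}\label{eq:td}
\theta_m^{k+1}=\sum_{m'}W_{mm'}\theta_{m'}^k+\alpha\big(A(z_m^k)\theta_m^k+b_m(z_m^k)\big).
\end{equation}
This is the update of \cite{guohu} with one trajectory per agent.

\begin{assumption}\label{as:W}
The weight matrix $W$ is doubly stochastic, and its graph is undirected and connected.
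\end{assumption}
\begin{assumption}\label{as:P}
$P$ is irreducible and aperiodic. The features span $\R^p$ and satisfy $\norm{\phi(s)}\le1$.
\end{assumption}

Let $\pi$ be the stationary law, and let bars denote stationary means. The target $\theta^*$ is the unique solution of $\bar A\theta^*+\frac1M\sum_m\bar b_m=0$ \cite{tvr}. We are given an integer $\tau\ge1$ such that every row of $P^\tau$ is within $1/4$ of $\pi$ in total variation. By \cite[Ch.~4]{levin},
\begin{equation}\label{eq:mix}
\max_s\sum_{s'}|P^t(s,s')-\pi(s')|\le4\rho^t,\qquad\rho:=2^{-1/\tau}.
\end{equation}

\subsection{Problem statement}
The estimation error is $\delta^k=\frac1M\sum_m\E\norm{\theta_m^k-\theta^*}^2$. Define
\begin{gather*}
H^k=W\otimes I_p+\alpha\diag(A(z_m^k)),\quad X^k=H^{k-1}\cdots H^0,\\
g_k=\max_{s\in\cS^M,\ \norm{\xi}=1}\E\big[\norm{X^k\xi}^2\mid s^0=s\big].
\end{gather*}
The algorithm is \emph{stable} (in mean square) if $g_k\to0$. Given an integer $\Gamma\ge2$, we consider two tasks.

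$\bullet$ \textbf{Error evaluation}: Suppose that $|R_m|$, $\norm{\theta^*}$, $\norm{\theta_m^0}$ and $g_0,\ldots,g_k$ are at most $\Gamma$. Compute $\delta^0,\ldots,\delta^k$ to within a given $\varepsilon\in(0,1)$.

$\bullet$ \textbf{Stability test with margin}: Given that one of the following holds, decide which:
\begin{align}
&g_k\le\Gamma(1-1/\Gamma)^k\quad\text{for all }k,\label{eq:stable}\\
&\lim_{k\to\infty}g_k^{1/k}\ge1+1/\Gamma.\label{eq:unstable}
\end{align}

The problem size is $n=\max\{M,|\cS|,\tau,\Gamma\}$. Note that $p\le|\cS|$. All data are rational, and running times omit a fixed polynomial in their bit length. Direct simulation gives no guarantee for these tasks, because its accuracy depends on higher moments that $g_k$ does not control.

\section{Main Analysis Framework via MJLS Theory}

\subsection{Connections with MJLS}
For a matrix-valued function $U$ on $\cS^M$, define
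\[
(\cL U)(s)=\E\big[(H^0)^\tp U(s^1)H^0\mid s^0=s\big].
\]
This operator plays the role of the transpose of $\mathcal H_{22}$ in \cite{guohu}. It preserves the semidefinite order. On symmetric-valued functions with the norm $\norm{\cdot}_\infty$, we therefore have
\begin{equation}\label{eq:norm}
\norm{\cL^k}=\norm{\cL^kI}_\infty=g_k,\qquad\sigma(\cL)=\lim_k g_k^{1/k}.
\end{equation}
Thus stability is equivalent to $\sigma(\cL)<1$.

Rewards are handled by augmentation. Choose $c>0$ with $c\ge\norm{A\theta^*+b_m}_\infty$ for all $m$. For error evaluation, $c=3\Gamma$ will do. Set
\[
\xi_m^k=\bmat{\theta_m^k-\theta^*\\c},\qquad A_m=\bmat{A&(A\theta^*+b_m)/c\\0&0}.
\]
Then \eqref{eq:td} becomes
\begin{equation}\label{eq:gen}
\xi^{k+1}=\big(W\otimes I+\alpha\diag(A_m(z_m^k))\big)\xi^k,
\end{equation}
with $\norm{A_m}_\infty\le3$. In terms of the operator $\cL$ of this system,
\begin{equation}\label{eq:delta}
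\delta^k=y\cL^kU_\delta,\qquad yU:=\tfrac1M\E[(\xi^0)^\tp U(s^0)\xi^0],
\end{equation}
where $U_\delta$ is the constant function $I_M\otimes\diag(I_p,0)$. The next subsection applies to any system \eqref{eq:gen} with $\norm{A_m}_\infty\le3$, augmented or not.

\subsection{A reduced exact formula}
The key observation is that a correlation with the states of $j$ agents fades at rate about $j/\tau$, while learning can amplify it only at rate $O(\alpha)$.

Let $\sE_m$ average the variable $s_m$ under $\pi$, and let $\sP_m$ apply $P$ to that variable. Every function on $\cS^M$ has the Hoeffding decomposition
\[
f=\sum_{\cI\subseteq\{1,\ldots,M\}}f_\cI,\qquad f_\cI=\prod_{m\in\cI}(1-\sE_m)\prod_{m\notin\cI}\sE_m\,f.
\]
Taking the supremum over integers $t_m\ge0$, define
\[
|f|_\cI=\sup_{(t_m)}\Big\|\prod_{m\in\cI}\frac{\sP_m^{t_m}-\sE_m}{\rho^{t_m}}\prod_{m\notin\cI}\sE_m\,f\Big\|_\infty .
\]
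This quantity depends only on $f_\cI$, and \eqref{eq:mix} gives
\begin{equation}\label{eq:equiv}
\norm{f_\cI}_\infty\le|f|_\cI\le4^{|\cI|}\norm{f}_\infty.
\end{equation}
Partition $U$ into blocks $U_{ab}$ indexed by pairs of agents, and set $\tn{U}=\sum_{a,b}\sum_\cI|U_{ab}|_\cI$. We use the same symbol for induced norms.

\begin{lemma}\label{lem:decay}
If $U_\cI=0$ whenever $|\cI|<j$, then $\tn{\cL U}\le e^{60\alpha}\rho^j\tn{U}$.
\end{lemma}
\begin{proof}
Let $f=f_\cI$. Let $\mathsf B$ be a linear operator that acts only on the matrix values and on the variables in a set $\cJ$, with norm at most $\beta$ for $\norm{\cdot}_\infty$. Put $h=\mathsf B\prod_{m\notin\cJ}\sP_mf$.

The operator $\mathsf B$ commutes with $\sE_m$ and $\sP_m$ for $m\notin\cJ$. Hence $h_{\cI'}=0$ unless $\cI'\setminus\cJ=\cI\setminus\cJ$. For such $\cI'$, apply \eqref{eq:mix} to the variables in $\cI'\cap\cJ$. For $m\in\cI\setminus\cJ$, the extra $\sP_m$ shifts $t_m$ by one. This gives
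\[
|h|_{\cI'}\le4^{|\cI'\cap\cJ|}\beta\rho^{|\cI\setminus\cJ|}|f|_\cI.
\]
Summing over $\cI'$ and using $\rho\ge1/2$, we get
\begin{equation}\label{eq:local}
\sum_{\cI'}|h|_{\cI'}\le10^{|\cJ|}\beta\rho^{|\cI|}|f|_\cI.
\end{equation}

The block $U_{ab}$ contributes $\E[H_{aa'}^\tp U_{ab}(s^1)H_{bb'}\mid s^0]$ to $(\cL U)_{a'b'}$, where $H_{aa'}=W_{aa'}I+\alpha\mathbf 1_{\{a=a'\}}A_a$. Expanding gives four kinds of terms, with $\cJ=\emptyset$, $\{a\}$, $\{b\}$ and $\{a,b\}$. The rows of $W$ sum to one, so the corresponding bounds $\beta$, summed over $a',b'$, are $1$, $3\alpha$, $3\alpha$ and $9\alpha^2$. By \eqref{eq:local}, the component $(U_{ab})_\cI$ contributes at most $(1+30\alpha)^2\rho^{|\cI|}|U_{ab}|_\cI$ to $\tn{\cL U}$. Now sum over $a$, $b$ and $\cI$.
\end{proof}

Set
\[
r=\min\{M,\lfloor200\alpha\tau\rfloor\},\qquad\mu=\max\{6\alpha,1/(3\tau)\}.
\]
Let $\Pi U=\sum_{|\cI|\le r}U_\cI$ and $\Pi^\perp=1-\Pi$. For a linear functional $y$, define the following maps on the range of $\Pi$:
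\begin{align*}
F_t&=\Pi\cL^t\Pi,&K_t&=\Pi\cL(\Pi^\perp\cL)^{t-1}\Pi\quad(t\ge1),\\
Y_t&=y\cL^t\Pi,&G_t&=y(\Pi^\perp\cL)^t\Pi.
\end{align*}

\begin{theorem}\label{thm:formula}
The range of $\Pi$ has dimension at most $M^2(p+1)^2(M|\cS|)^r$. For $k\ge1$,
\begin{equation}\label{eq:rec}
Y_k=G_k+\sum_{t=1}^kY_{k-t}K_t,\qquad F_k=\sum_{t=1}^kF_{k-t}K_t.
\end{equation}
For $t\ge1$,
\[
\tn{K_t}\le e^{60\alpha-\mu(t-1)},\quad\tn{G_t}\le\tn{y}\,e^{60\alpha-\mu(t-1)}.
\]
With $y$ as in \eqref{eq:delta}, the estimation error is $\delta^k=Y_kU_\delta$.
\end{theorem}
\begin{proof}
Fix a state $o\in\cS$. For $|\cI|\le r$ and $x\in(\cS\setminus\{o\})^\cI$, let
\[
\chi_{\cI,x}(s)=\prod_{m\in\cI}\big(\mathbf 1_{\{s_m=x_m\}}-\pi(x_m)\big).
\]
There are at most $(M|\cS|)^r$ such functions. Their products with matrix units form a basis of the range of $\Pi$.

Splitting at the first return to this range gives
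\[
\cL^k\Pi=(\Pi^\perp\cL)^k\Pi+\sum_{t=1}^k\cL^{k-t}K_t.
\]
Applying $y$ or $\Pi$ yields \eqref{eq:rec}.

Both projections have norm at most one, and $\tn{\cL}\le e^{60\alpha}$. So the bounds follow once $\tn{\cL\Pi^\perp}\le e^{-\mu}$. If $r=M$, then $\Pi^\perp=0$. Otherwise $r+1>200\alpha\tau$, and Lemma~\ref{lem:decay} gives
\[
\tn{\cL\Pi^\perp}\le e^{60\alpha}\rho^{r+1}\le e^{-(r+1)/(3\tau)}\le e^{-\mu}.
\]
The last claim follows from \eqref{eq:delta} and $\Pi U_\delta=U_\delta$.
\end{proof}

\subsection{Implications for computation}
Theorem~\ref{thm:formula} has two useful features.

$\bullet$ \textbf{Dimension}: The vector $Y_k$ lists the moments $\frac1M\E[\chi_{\cI,x}(s^k)\xi^k(\xi^k)^\tp]$. If $\alpha\tau<1/200$, then $r=0$. The ordinary second moment matrix then obeys a closed recursion whose dimension does not depend on $|\cS|$.

$\bullet$ \textbf{Memory}: The kernel decays at rate $\mu\ge6\alpha$, while $\norm{X^t}^2\le e^{6\alpha t}$ on every sample path. Sample paths therefore grow only polynomially before the kernel becomes negligible, so the kernel can be estimated from short simulations.

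\begin{theorem}\label{thm:alg}
Under Assumptions \ref{as:W} and \ref{as:P}, there are randomized algorithms with success probability at least $2/3$ that solve
\begin{enumerate}
\item the stability test with margin in time $n^{O(\min\{M,1+\alpha\tau\})}$;
\item error evaluation in time $n^{O(\min\{M,1+\alpha\tau\})}(k/\varepsilon)^{O(1)}$.
\end{enumerate}
The constants in the exponents are absolute.
\end{theorem}
\begin{proof}
Let $\bar n$ denote a bound of the form $n^{O(r+1)}$, which may change from line to line. We work in the basis above. The coefficient of $\chi_{\cI,x}$ in $\Pi U$ is the integral of $U$ against a signed product measure. Its $m$th factor is $\pi$ for $m\notin\cI$, and the point mass at $x_m$ minus the point mass at $o$ for $m\in\cI$. By \eqref{eq:equiv}, coordinate functionals have $\star$-norm at most $2^r$, and basis elements have $\star$-norm at most $4^r$.

In this proof, coordinate matrices carry the maximum row sum norm. The functionals $y$ used below have $\tn{y}\le n^{O(1)}$, so Theorem~\ref{thm:formula} gives $\norm{K_t},\norm{G_t}\le\bar ne^{-\mu t}$.

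Each entry of $F_t$ is a signed sum of at most $2^r$ expectations $\E[\chi_{\cI,x}(s^t)X^t_{ii'}X^t_{jj'}]$, taken under product initial laws. By Cauchy--Schwarz,
\begin{equation}\label{eq:Fg}
\norm{F_t}\le\bar n\,g_t,
\end{equation}
where $X^t$ and $g_t$ refer to the system \eqref{eq:gen} under study.

Regard $F$, $K$, $Y$, $G$ as formal power series, with $K_0=0$. The seminorm $\norm{F}_{[k]}=\sum_{t\le k}\norm{F_t}$ is submultiplicative, and \eqref{eq:rec} reads
\[
F=(I-K)^{-1},\qquad Y=GF.
\]
Let $B,\hat B$ be series with constant term $I$. In any of these seminorms, $\norm{B^{-1}}\norm{\hat B-B}\le1/2$ implies
\begin{equation}\label{eq:inv}
\begin{split}
\norm{\hat B^{-1}}&\le2\norm{B^{-1}},\\
\norm{\hat B^{-1}-B^{-1}}&\le2\norm{B^{-1}}^2\norm{\hat B-B}.
\end{split}
\end{equation}

\emph{Estimating the kernel.} Let $\eta\in(0,1)$. Since $1/(3\tau)\le\mu\le6$, we can choose $\ell$ with $e^{\mu\ell}\le\bar n/\eta$ such that the tails of $K$ and $G$ beyond degree $\ell$ have total norm at most $\eta/2$. For $t\le\ell$, the random variables defining the entries of $F_t$ and $Y_t$ are bounded by $\bar ne^{6\alpha t}\le\bar n/\eta$. Each can be sampled by simulating $t$ steps.

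By Hoeffding's inequality and a union bound, $\bar n\eta^{-O(1)}$ simulations give estimates $\tilde F,\tilde Y$, with $\tilde F_0=I$, whose errors in $\norm{\cdot}_{[\ell]}$ are at most $\eta^3/\bar n$ with probability at least $2/3$. Let $\hat K$ and $\hat G$ be the truncations of $I-\tilde F^{-1}$ and $\tilde Y\tilde F^{-1}$ at degree $\ell$. We have $\norm{F^{-1}}_{[\ell]}\le\bar n$ and $\norm{Y}_{[\ell]}\le\bar n/\eta^2$. Hence \eqref{eq:inv} gives, for every $k$,
\begin{equation}\label{eq:kernel}
\norm{\hat K-K}_{[k]}\le\eta,\qquad\norm{\hat G-G}_{[k]}\le\eta.
\end{equation}
Put $\hat F=(I-\hat K)^{-1}$. Its first $k$ coefficients can be computed by \eqref{eq:rec} in exact arithmetic, in time $\bar n(k/\eta)^{O(1)}$.

\emph{Stability test.} Use the unaugmented system. Under \eqref{eq:stable}, inequality \eqref{eq:Fg} gives a known bound $B_0=n^{O(r+1)}$ on $\norm{F}_{[k]}$ for all $k$. Under \eqref{eq:unstable}, let $yU$ be the uniform average of $\tr U(s)$ over $\cS^M$. Then \eqref{eq:norm} gives
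\[
|\cS|^{-M}(1+1/\Gamma)^k\le|\cS|^{-M}g_k\le Y_kI\le\bar n\norm{F}_{[k]}.
\]
So $\norm{F}_{[k]}>4B_0$ for a known $k=n^{O(1)}$. Take $\eta=1/(4B_0)$. Applying \eqref{eq:inv} in both directions shows that $\norm{\hat F}_{[k]}\le2B_0$ in the stable case and $\norm{\hat F}_{[k]}>2B_0$ in the unstable case.

\emph{Error evaluation.} Use the augmented system. Its extra coordinates evolve by $W$ and enter the other coordinates through matrices of norm at most one. By the Markov property and Minkowski's inequality, its value of $g_t$ is at most $(t+2)^2\Gamma$ for $t\le k$. Thus $\norm{F}_{[k]}\le\bar nk^3$. By \eqref{eq:inv} and \eqref{eq:kernel}, the choice $\eta=\varepsilon/(\bar nk^6)$ puts $(\hat G\hat F)_tU_\delta$ within $\varepsilon$ of $\delta^t$ for all $t\le k$.

Finally, $r+1=O(\min\{M,1+\alpha\tau\})$.
\end{proof}

\section{Limits of Exact Analysis}
In this section we prove the following three results. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$.

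\begin{theorem}\label{thm:eth}
For every rational $\alpha\in(0,1]$ there is $\gamma_0<1$ such that the following holds for every fixed rational $\gamma\in[\gamma_0,1)$. Unless ETH fails, no algorithm solves the stability test with margin in time
\[
f(M,\tau)\,n^{o(u/\log u)},\qquad u=\min\{M,\tau\},
\]
for any computable $f$. This holds even for symmetric $W$ on 3-regular graphs.
\end{theorem}

The reduction is deterministic, so randomized algorithms are excluded under the randomized version of ETH. For fixed $\alpha$, Theorem~\ref{thm:alg} achieves $n^{O(u)}$.

\begin{theorem}\label{thm:pspace}
For $\alpha$ and $\gamma$ as in Theorem~\ref{thm:eth}, deciding whether \eqref{eq:td} is stable is PSPACE-complete. This holds even on complete graphs with a fixed spectral gap.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix any rational $\alpha\in(0,1]$ and $\gamma\in[0,1)$. Computing $\delta^M$ exactly is \#P-hard under Turing reductions, even when $|\cS|=2$, $p=1$ and $\tau=1$.
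\end{theorem}

All instances below have zero rewards. Hence $\theta^*=0$, and the stacked weights satisfy $\xi^{k+1}=H^k\xi^k$.

\subsection{Amplification by on-policy updates}
Halving the features has the same effect as dividing $\alpha$ by four. For Theorems \ref{thm:eth} and \ref{thm:pspace} we may therefore assume $\alpha\le1/4$, so that $\norm{H^k}\le3/2$.

A \emph{word} is a finite sequence of feature vectors ending with $0$. An agent \emph{runs} a word by passing through states with these features. A state with zero feature causes no TD update, so words can be concatenated without interference. The matrix of a word is the product of its factors $I+\alpha A$ for an isolated agent.

\begin{lemma}\label{lem:amp}
There are $\gamma_0\in[1/2,1)$ and a word of rational vectors in the unit disk of $\R^2$ whose matrix has $(1,1)$ entry at least $16/\alpha$ for all $\gamma\in[\gamma_0,1]$.
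\end{lemma}
\begin{proof}
Let $\beta=\alpha/4$, $h=\beta^2/2$, and
\[
\phi_1=\tfrac12\bmat{1+h\\-1},\quad\phi_2=\tfrac12\bmat{1\\-1},\quad\phi_3=\tfrac12\bmat{1\\0}.
\]
For $\gamma=1$, the cycle $\phi_1\to\phi_2\to\phi_3\to\phi_1$ has matrix
\begin{multline*}
\bmat{1+\beta h&-\beta\\0&1}\bmat{1&\beta\\0&1-\beta}\bmat{1-\beta h(1+h)&0\\\beta h&1}\\
=\bmat{\lambda&\beta^2(1+h)\\(1-\beta)\beta h&1-\beta},
\end{multline*}
where $\lambda=1+\beta^3h-\beta h^2(1+\beta+\beta h-\beta^2)>1$. This matrix is entrywise nonnegative. So is the matrix $I-\alpha\phi_1\phi_1^\tp$ of the step $\phi_1\to0$, whose $(1,1)$ entry exceeds $1/2$. Repeating $(\phi_1,\phi_2,\phi_3)$ a total of $\ell$ times and appending $(\phi_1,0)$ thus gives a $(1,1)$ entry of at least $\lambda^\ell/2$. Choose $\ell$ with $\lambda^\ell/2>16/\alpha$ and use continuity in $\gamma$.
\end{proof}

Call this word the \emph{amplifier}. For orthonormal $e,e'$, we use two further words.
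\begin{itemize}
\item The \emph{damping} of $e$ is $(e,0)$. Its first step has $A=-ee^\tp$.
\item The \emph{copy} from $e$ to $e'$ is $(\pm e',e,0)$. Its first step has $A=\pm\gamma e'e^\tp-e'e'^\tp$, and its second step damps $e$.
\end{itemize}

We split the coordinates of $\R^p$ into one-dimensional \emph{signal} blocks, with unit vectors $e_q$ for $q$ in a set $Q$, and two-dimensional \emph{internal} blocks. A \emph{relay} of depth $j$ from $q$ to $q'\ne q$ is a word with $j$ internal blocks of its own. Let $w_i$ be the first basis vector of its $i$th block, and put $w_0=e_q$ and $w_{j+1}=e_{q'}$. The relay first copies $w_0$ to $w_1$. Then, for $i=1,\ldots,j$, it runs the following stage:
\begin{enumerate}
\item run the amplifier in block $i$;
\item copy $w_i$ to $w_{i+1}$;
\item damp each coordinate of block $i$ a total of $\ell_1$ times.
\end{enumerate}
The last part multiplies block $i$ by $(1-\alpha)^{\ell_1}$. We choose $\ell_1$ so that, over the whole relay, the diagonal blocks of $I+\alpha A$ at block $i$ have a product of norm at most $1/2$. Let $L_0$ be the length of a stage. At most $L_0$ of these diagonal blocks differ from the identity. The constants
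\[
L_0,\qquad C_0=4(3/2)^{2L_0},\qquad\kappa_0=1/(8L_0C_0)
\]
depend only on $\alpha$.

Our networks have the form $W=(1-\kappa)I+\kappa W_0$, with $W_0$ symmetric and stochastic and $0<\kappa\le\kappa_0$. Write
\[
H^k=D^k+N^k,
\]
where $N^k$ collects the entries $\pm\alpha\gamma$ created by first steps of copies. The matrix $D^k$ does not mix different blocks, and $\norm{D^k}\le3/2$.

Suppose that agent $m$ runs a relay. Consider the term in the product of the $H^k$, from the relay's first copy entry to its last, that uses its $j+1$ copy entries and uses $D^k$ at all other steps. This term has a single nonzero entry, which maps coordinate $q$ of agent $m$ to its coordinate $q'$. Call that entry the \emph{gain} of the relay.

\begin{lemma}\label{lem:gain}
Whatever words the other agents run, the gain equals the product of the relay's signs times a number that is at least $\alpha4^j/2$.
\end{lemma}
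\begin{proof}
At most $L_0$ steps lie between the copy entry that writes $w_i$ and the one that reads it. For $\kappa=0$, agent $m$ applies exactly the amplifier to block $i$ during these steps. Restoring $\kappa$ changes the product of the $D^k$ by at most $2\kappa L_0(3/2)^{L_0}\le1$ in norm. The relevant diagonal entry is therefore at least $8/\alpha$. Finally, $(\alpha\gamma)^{j+1}(8/\alpha)^j\ge\alpha4^j/2$.
\end{proof}

\subsection{Near optimality of the exponent}
We now prove Theorem~\ref{thm:eth}. A 2-CSP consists of a graph, an alphabet $\Sigma$, and a set of allowed pairs of symbols for each edge. It is satisfiable if symbols can be assigned to the vertices so that every edge receives an allowed pair. We use the following result of Marx \cite{marx}; see also \cite[Theorem 1.4]{karthik}.

\begin{fact}\label{fact:marx}
Unless ETH fails, 2-CSP on 3-regular graphs with $k$ edges cannot be solved in time $f(k)|\Sigma|^{o(k/\log k)}$ for any computable $f$.
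\end{fact}

Components can be treated separately, so let the graph be connected, with $M$ vertices. We build an instance that is unstable exactly when the agents can jointly hold a satisfying assignment.

$\bullet$ \textbf{Construction}: A \emph{label} for vertex $i$ chooses an allowed pair on each of its three edges, with the same symbol at $i$. The 2-CSP is satisfiable if and only if one label per vertex can be chosen so that adjacent labels agree on their common edge. We may assume that every vertex has a label.

Replace each edge by two opposite arcs and fix an Euler circuit. Let $a^+$ be the arc following $a$. Let $Q$ consist of all $(a,x)$, where $a$ is an arc and $x$ is an allowed pair on its edge. Given a label of $i$, write $x_a$ for its choice on the edge of $a$. The word of this label consists of three relays of depth $j$: one from $(a,x_a)$ to $(a^+,x_{a^+})$ for each arc $a$ entering $i$. Its length is $L=3(3+jL_0)$.

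Let $W_0$ be the adjacency matrix divided by three. Put $\kappa=1/(8LC_0)$, and fix $j$ so large that
\begin{equation}\label{eq:j}
\alpha\kappa4^j/48\ge4.
\end{equation}
This is possible because $1/\kappa=O(j)$. Thus $j$, $L$ and $\kappa$ depend only on $\alpha$.

The chain has a rest state $o$ with zero feature, and $p$ damping states whose features are the standard basis vectors. It also has one state for each position in the word of each label. The first position of every copy is duplicated, and its sign is chosen by a fresh fair coin on each visit. The other transitions are as follows, with $\zeta>0$ chosen below.
\begin{itemize}
\item From $o$, the chain starts the word of a uniformly random label with probability $\zeta$. It enters a uniformly random damping state with probability $1/2$, and otherwise stays at $o$.
\item A damping state returns to $o$.
\item At the end of a label's word, the chain moves to $o$ with probability $1/M$, and otherwise repeats the word.
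\end{itemize}
Assumptions \ref{as:W} and \ref{as:P} hold, and $p\le|\cS|=O(M|\Sigma|^4)$.

$\bullet$ \textbf{Mixing time}: Our choice will satisfy $\zeta\le1/(8LM)$. From any state, $o$ is reached in expected time at most $LM$, hence within $2LM$ steps with probability at least $1/2$. For $\zeta=0$ we have $P^t(o,o)\ge1/2$ for all $t$, so in general $P^t(o,o)\ge1/2-t\zeta$. It follows that $P^{2LM}(s,o)\ge1/8$ for all $s$. Since $(7/8)^{11}<1/4$, we can take $\tau=22LM$.

$\bullet$ \textbf{Satisfiable instances}: Start each agent $i$ at the beginning of the word of its label in a solution. With probability at least $(1-1/M)^{Mb}\ge4^{-b}$, all agents repeat their words for $b$ periods. Condition on this event. The matrices $D^k$ are then deterministic, and $X^k$ is a multilinear polynomial in independent signs. Each sign occurs in exactly one entry of one $N^k$, so each monomial arises from just one term of the expanded product.

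Select a relay that starts at time zero. Following the Euler circuit, select the next relay in the second period, and so on for $b$ periods. Because the labels agree, each selected relay reads the signal that the previous one wrote at a neighboring agent.

Between this write and this read lie at least one and at most $2L$ steps. On the signal block, each $D^k$ is a nonnegative matrix, and the reading agent damps the signal at most twice in this interval. Consider the path that crosses the edge at once and then waits. It shows that the connecting entry is at least
\[
(\kappa/3)(1-\kappa)^{2L}(1-\kappa-\alpha)^2\ge\kappa/24.
\]
Let $k\le bL$ be the time just after the last selected write. By Lemma~\ref{lem:gain} and \eqref{eq:j}, the monomial formed by the selected signs has coefficient at least $4^b$ in one entry of $X^k$. Distinct monomials are orthonormal, so $g_k\ge4^{-b}16^b$. Letting $b\to\infty$ gives
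\begin{equation}\label{eq:yes}
\sigma(\cL)\ge4^{1/L}\ge1+1/L.
\end{equation}

$\bullet$ \textbf{Unsatisfiable instances}: First let $\zeta=0$, with an arbitrary initial joint state. Each agent then runs at most one label, from time zero until it leaves that label for good.

\emph{Step 1: the products of the $D^k$ are bounded.} Fix a block, and evolve a vector supported on it by $\xi^{t+1}=D^t\xi^t$ from some time $t_1$. Let $Z_t$ be the maximum of $\norm{\xi_m^{t'}}$ over all $m$ and $t_1\le t'\le t$.

Suppose that at time $t$ agent $m$ is not running a label that has this block as an internal block. Then it at most damps a coordinate of the block, so
\[
\norm{\xi_m^{t+1}}\le(1-\kappa)Z_t+\kappa Z_t=Z_t.
\]
Otherwise the agent has run that label since time $t_1$. Any $t'$ consecutive steps consist of at least $t'/L-2$ full periods and at most two partial ones. Over these steps, the diagonal blocks of $I+\alpha A$ have a product of norm at most $C_02^{-t'/L}$. Treat $\kappa((W_0\xi)_m-\xi_m)$ as an input of norm at most $2\kappa Z_t$. Since $\sum_{t'\ge0}2^{-t'/L}\le2L$, we get
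\[
\norm{\xi_m^{t+1}}\le C_0Z_{t_1}+4\kappa LC_0Z_t=C_0Z_{t_1}+Z_t/2.
\]
By induction, $Z_t\le2C_0Z_{t_1}$. The blocks are orthogonal, so every product of consecutive $D^k$ has norm at most $B:=2C_0\sqrt M$.

\emph{Step 2: copies cannot form a cycle.} The copies in the labels present at time zero define a directed graph on the blocks, with at most $d=3M(j+1)$ edges. A directed cycle would follow the whole Euler circuit, so it would use a label of every vertex. At most $M$ labels are present, so it would use exactly one per vertex. These labels would agree on every edge, contradicting unsatisfiability.

Hence every term of $X^t=\prod_k(D^k+N^k)$ with more than $d$ factors $N^k$ vanishes. Since $\norm{N^k}\le1$,
\begin{equation}\label{eq:polygrowth}
\norm{X^t}\le\sum_{i\le d}\binom ti B^{i+1}\le B^{d+1}(1+t)^d.
\end{equation}

\emph{Step 3: decay.} Let $T$ be the first time at which all agents are in rest or damping states. It is at most $L$ times the maximum of $M$ geometric variables with mean $M$. Thus $\E[B^{2d+2}(1+T)^{2d+1}]\le f_1$ for a computable integer $f_1=f_1(M)$.

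From time $T$ on, each $H^k$ is symmetric, nonnegative and substochastic, with diagonal entries at least $1/2$. At any such time, a given agent visits a given damping state one or two steps later with conditional probability at least $1/(2p)$. So, in expectation, the sum of the entries of a nonnegative vector shrinks by the factor $1-\alpha/(8p)$ every three steps. The squared norm of a product of these matrices is at most one, and also at most the sum of its entries. Use \eqref{eq:polygrowth} up to time $T$, and split according to whether $T>t/2$. This gives $g_t\le f_1$ for all $t$, and
\[
g_t\le f_1\Big(\frac2t+Mp\big(1-\tfrac{\alpha}{8p}\big)^{\lfloor t/6\rfloor}\Big).
\]
Hence $g_{t_0}\le1/4$ for some $t_0=f_2(M)p^2\ge L$, with $f_2$ computable.

\emph{Step 4: restoring irreducibility.} Set $\zeta=1/(40Mf_1^2t_0)$, a value that does not depend on satisfiability. Let $\cL_\zeta$ and $\cL_0$ be the operators of the two chains. Their joint transitions can be coupled to differ with probability at most $M\zeta$, so $\norm{\cL_\zeta-\cL_0}\le5M\zeta$. By \eqref{eq:norm}, all powers of $\cL_0$ have norm at most $f_1$. For $t\le t_0$, expanding $\cL_\zeta^t$ gives
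\[
\norm{\cL_\zeta^t-\cL_0^t}\le f_1\big((1+5M\zeta f_1)^t-1\big)\le1/4.
\]
The actual chain therefore has $g_k\le(f_1+1)2^{-\lfloor k/t_0\rfloor}$. This implies \eqref{eq:stable} with $\Gamma=2(f_1+1)t_0$.

$\bullet$ \textbf{Completing the proof}: Since $\Gamma\ge L$, \eqref{eq:yes} gives \eqref{eq:unstable} for satisfiable instances. We have $M\le\tau=O(M)$. Both $n$ and the construction time are at most $f_3(M)|\Sigma|^{O(1)}$ for a computable $f_3$. An algorithm as in Theorem~\ref{thm:eth} would therefore contradict Fact~\ref{fact:marx}. \hfill$\blacksquare$

The construction also shows that the shared-trajectory test of \cite{guohu} is not a safe substitute.

\begin{corollary}
For $\alpha$ and $\gamma$ as in Theorem~\ref{thm:eth}, there is an instance with four agents such that single-agent TD(0) is stable, decentralized TD(0) with a shared trajectory is stable, and decentralized TD(0) with independent trajectories is unstable.
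\end{corollary}
\begin{proof}
Apply the construction to a satisfiable 2-CSP on the complete graph with four vertices. Independent trajectories give \eqref{eq:yes}. With a shared trajectory at most one label is present, so the graph in Step 2 is acyclic. Steps 1, 3 and 4 do not use independence between agents, and stability follows. Starting all agents at the same weight gives the single-agent case.
\end{proof}

\subsection{Stability without a margin}
We next prove Theorem~\ref{thm:pspace}. Here $2^{\poly}$ denotes a bound whose exponent is a fixed polynomial in the input length.

$\bullet$ \textbf{Membership}: The operator $\cL$ preserves the cone of positive semidefinite functions. By the Perron--Frobenius theorem for cones, $\sigma(\cL)$ is an eigenvalue. It follows that $\sigma(\cL)<1$ if and only if all coefficients of $\det((1+x)I-\cL)$ are positive. Indeed, stability puts all roots in the open left half-plane, while positive coefficients exclude a root $x\ge0$.

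The matrix of $\cL$ has exponential size, and its entries are computable in polynomial time. Characteristic polynomials can be computed in space polylogarithmic in the size of the matrix \cite{berkowitz,borodin}. The problem is therefore in PSPACE.

$\bullet$ \textbf{A hard problem}: A \emph{cyclic machine} has $M\ge2$ binary cells and a set $Q$ of control states, each with a position $i(q)\in\mathbb Z_M$. A partial function $(q,a)\mapsto(q',a')$ reads and rewrites cell $i(q)$, with $i(q')=i(q)+1$.

Deciding whether some configuration has an infinite run is PSPACE-hard, by a standard restart argument (compare \cite[Ch.~19]{papadimitriou}). Encode the configurations of a polynomial-space computation by $b$ bits, and add a $b$-bit counter. Map an accepting configuration to the initial one with counter zero. Otherwise halt if the counter is full, and advance both the configuration and the counter if it is not. Rejecting and invalid configurations advance to themselves. This map has an infinite orbit exactly when the computation accepts. A cyclic machine of polynomial size can evaluate a circuit for the map, one gate every two sweeps, and then copy the outputs to the inputs. From any configuration, it either halts or iterates the map faithfully from its second round on.

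Now give each of $M$ agents a label $v_m\in\mathbb Z_M\times\{0,1\}$, and call $c=(q,v)$ a configuration. A \emph{move} picks an agent with label $(i(q),a)$ for which $(q,a)\mapsto(q',a')$ is defined. It changes $q$ to $q'$ and that label to $(i(q),a')$. Call $c$ \emph{immortal} if an infinite run starts from it.

A run of $M$ moves forces the agents to hold all $M$ positions. The moves are then deterministic and coincide with those of the machine. So an immortal configuration exists if and only if the machine has an infinite run. Moreover, an immortal configuration has exactly one move.

Let $n_c=|Q|(2M)^M$ be the number of configurations. Put $u(c)=-2n_c$ if $c$ is immortal. Otherwise let $u(c)$ be $n_c$ plus the length of the longest run from $c$, so that $n_c\le u(c)\le2n_c$. With $\omega=1+1/(4n_c)$, every move $c\to c'$ satisfies
\begin{equation}\label{eq:move}
\omega u(c')-u(c)\le-1/2.
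\end{equation}

$\bullet$ \textbf{Construction}: Let all entries of $W_0$ be $1/M$, and let $\kappa=\kappa_0$. The spectral gap of $W$ is then $\kappa_0$. The signal coordinates are indexed by $Q$. Each transition $(q,a)\mapsto(q',a')$ has its own relay of depth $j$ from $q$ to $q'$, with all signs positive.

Suppose that all agents hold the weight $\theta$, and one runs a word while the others see zero features. The network average then becomes $T\theta$, for a matrix $T$ that does not depend on the agent. For the damping of $e$, we have $T=I-(\alpha/M)ee^\tp$. For a relay from $q$ to $q'$, the signal submatrix of $T$ is a diagonal matrix with entries in $[0,1]$, plus $\nu e_{q'}e_q^\tp$. Lemma~\ref{lem:gain} gives $\nu\ge\alpha4^j/(2M)$. The number $\nu$ is the same for all relays and can be computed exactly in time polynomial in $j$ and $M$.

The chain has a rest state with zero feature for each label. From the rest state $(i,a)$, it starts each event below with probability $\varepsilon$ times the stated rate, and otherwise stays. The word of each event has its own states.
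\begin{enumerate}
\item For each transition $(q,a)\mapsto(q',a')$ with $i(q)=i$: run its relay and end at $(i,a')$. The rate is $\omega/\nu^2$.
\item For each coordinate: damp it and return to $(i,a)$. The rate is $\lambda/(1-(1-\alpha/M)^2)$. For an internal coordinate, $\lambda=\Lambda$. For a signal $q$, $\lambda=1+1/(8Mn_c)$ if an event of type 1 at $(i,a)$ reads $q$, and $\lambda=1/(8Mn_c)$ otherwise.
\item For each other label: move directly to its rest state. The rate is $\eta$.
\end{enumerate}
The positive parameters $j,\eta,\Lambda,\varepsilon$ are chosen below, in this order. For small $\varepsilon$, Assumptions \ref{as:W} and \ref{as:P} hold.

$\bullet$ \textbf{Isolated events}: Let $\theta_{\rm int}$ be the internal part of $\theta$. Define
\begin{align*}
V(v,\theta)&=\sum_{q}u(q,v)\theta_q^2+\eta\norm{\theta_{\rm int}}^2,\\
\dot V(v,\theta)&=\sum_m\sum_{\text{events at }v_m}\text{rate}\cdot\big[V(v',T\theta)-V(v,\theta)\big],
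\end{align*}
where $v'$ lists the labels after the event.

First let $\theta_{\rm int}=0$. An event of type 1 corresponds to a move $c=(q,v)\to c'$ and contributes
\[
\omega u(c')\theta_q^2+O(n_c/\nu+\eta\norm{T}^2)\norm{\theta}^2.
\]
An event of type 2 for $q$ contributes exactly $-\lambda u(c)\theta_q^2$. An event of type 3 contributes $O(\eta n_c)\norm{\theta}^2$. Apart from the error terms, the coefficient of $\theta_q^2$ is
\[
\sum_{c\to c'}\big(\omega u(c')-u(c)\big)-\frac{u(c)}{8n_c}\le-\frac18.
\]
This follows from \eqref{eq:move}, using $u(c)\ge n_c$ if $c$ is not immortal, and the existence of a move if it is.

A polynomially large $j$, followed by $\eta=2^{-\poly}$, therefore gives $\dot V\le-\norm{\theta}^2/10$ when $\theta_{\rm int}=0$. For general $\theta$, $\dot V$ equals $-M\Lambda\eta\norm{\theta_{\rm int}}^2$ plus a quadratic form of norm at most $2^{\poly}$ that does not depend on $\Lambda$. By Young's inequality, some $\Lambda=2^{\poly}$ gives
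\begin{equation}\label{eq:Vdot}
\dot V(v,\theta)\le-\norm{\theta}^2/20\quad\text{for all }v,\theta.
\end{equation}

$\bullet$ \textbf{The actual system}: Identify symmetric-valued functions with quadratic forms in $\xi$. We have $\cL=\cL_0+\varepsilon\cL_1+O(\varepsilon^2)$, with all constants at most $2^{\poly}$. When $\varepsilon=0$, the agents finish their words deterministically, and their disagreement then decays by the factor $1-\kappa_0$ per step. Let $U(s,\xi)$ be the value of $V$ at the limiting labels and the limiting common weight. Then $\cL_0U=U$.

Let $\Psi(s,\xi)$ be the squared distance from $\xi$ to the consensus subspace if all agents rest, and $\norm{\xi}^2$ otherwise. The form $Z=\sum_{t\ge0}\cL_0^t\Psi$ satisfies $0\le Z\le2^{\poly}\norm{\xi}^2$ and $\cL_0Z=Z-\Psi$.

If all agents rest and agree, then $\cL_1U=\dot V$. By \eqref{eq:Vdot} and Young's inequality, there is $C=2^{\poly}$ such that
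\[
\cL_1U\le-\norm{\xi}^2/(40M)+C\Psi
\]
everywhere. Put $U'=U+\varepsilon CZ$. For a suitable $\varepsilon=2^{-\poly}$,
\begin{align*}
\cL U'-U'&=\varepsilon(\cL_1U-C\Psi)+O(\varepsilon^2)\norm{\xi}^2\\
&\le-\varepsilon\norm{\xi}^2/(80M).
\end{align*}

If no configuration is immortal, then $U'\ge0$. Summing the last inequality gives $\sum_k\E\norm{\xi^k}^2<\infty$ from every initial condition, so the system is stable. If $(q,v)$ is immortal, start the agents at rest with labels $v$ and common weight $e_q$. Then $\E U'(s^k,\xi^k)$ starts negative and never increases, so the system is not stable. All parameters have polynomial bit length, which completes the proof. \hfill$\blacksquare$

\subsection{Exact values of the error}
Finally we prove Theorem~\ref{thm:sharp}. Counting Hamiltonian cycles in an undirected graph is \#P-hard \cite{liskiewicz}. Take a connected graph with $M\ge3$ vertices, and let $W$ be the identity minus $1/M$ times its Laplacian. Let $\cS=\{0,1\}$ and $\phi(s)=s$. At each step, the chain keeps its state with probability $w$ and otherwise redraws it from $\pi=(1-x,x)$. Start the agents independently from $\pi$. For $w\le1/4$ we may take $\tau=1$.

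Summing $M\delta^M$ over the $M$ standard basis vectors $\xi^0$ gives
\[
\Phi(w,x)=\E\tr\big((X^M)^\tp X^M\big).
\]
This is a polynomial of degree at most $M(M+1)$ in each variable. It can be interpolated in polynomial time from its values on a rational grid in $[0,1/4]\times[1/3,2/3]$. At $w=1$ the states never change, so
\[
\Phi(1,x)=\E\tr\big(W-\alpha(1-\gamma)\diag(s_m^0)\big)^{2M}.
\]

Expand the trace into closed walks with $2M$ steps. Each step either uses an entry of $W$, or marks the current vertex $m$ with the factor $-\alpha(1-\gamma)s_m^0$. A walk that marks $d$ distinct vertices contributes a constant times $x^d$. To have $d=M$, a walk needs at least $M$ marks and at least $M$ edge steps. It must therefore traverse a Hamiltonian cycle and mark each vertex once.

Each cycle yields $4M$ such walks, from two directions and $2M$ starting points. The coefficient of $x^M$ in $\Phi(1,x)$ is thus $4M(-\alpha(1-\gamma)/M)^M$ times the number of Hamiltonian cycles. \hfill$\blacksquare$

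\begin{remark}
The hardness needs both independence across agents and dependence across time. With a shared trajectory, the formulas of \cite{guohu} have polynomial size. If whole transitions are sampled independently over time, the matrix $\E[H^k\otimes H^k]$ of order $M^2p^2$ decides stability.
\end{remark}

\begin{remark}
The lower bounds are worst-case statements. Theorems \ref{thm:eth} and \ref{thm:pspace} use a growing feature dimension and a discount factor close to one. The constants in Theorem~\ref{thm:eth} depend on $\alpha$, so we do not claim that the exponent in Theorem~\ref{thm:alg} has the best dependence on $\alpha$ as $\alpha\to0$. The remaining logarithmic gap is inherited from Fact~\ref{fact:marx}.
\end{remark}

\section{CONCLUSION}
We extended the exact MJLS analysis of decentralized TD(0) to independent trajectories and determined its cost. A reduced formula makes error evaluation and stability testing with a margin polynomial on every network whenever $\alpha\tau$ is bounded. For a fixed learning rate, the exponent $\min\{M,\tau\}$ is optimal up to a logarithmic factor under the randomized ETH. Unless $\mathrm P=\mathrm{PSPACE}$, no necessary and sufficient stability condition can be checked in polynomial time, even when the spectral gap is fixed.

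\end{document}
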